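# Low Tubal Rank Can Hurt: Sharp Limits of Implicit and Explicit Rank Control in Robust Tensor Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust generalization bounds for neural networks with t-product layers (t-NNs) improve as the tubal rank of the weights decreases, and deep minimum-norm t-NNs have small stable rank in the transformed domain. This suggests that norm minimization finds low tubal rank whenever the data allow it, and that imposing low tubal rank is beneficial. We show that both expectations fail for the Walsh–Hadamard transform, on data that a network of tubal rank one classifies robustly.

First, with $c$ channels and depth $L\gg\log c$, almost every layer of every minimum-norm robust network can be forced to put almost all of its weight on one frequency, with about $c/2$ nearly equal singular values. The order $c$ is the largest possible for any transform. Second, we give a distribution on which the unconstrained minimum-norm network generalizes robustly from $c^{O(1)}$ examples. Under a tubal-rank constraint, its robust error stays near $1/2$ or above up to $c^{L-O(1)}$ examples, and $c^{L+O(1)}$ examples suffice.

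## 1 Introduction

A t-product layer transforms a multi-channel input along its $c$ channels, multiplies by one matrix at each frequency, and transforms back [2, 3]. The largest rank among these matrices is the *tubal rank* of the layer. Wang et al. [1] gave the first generalization theory for networks of such layers. Their Theorems 6, 12 and 14 bound the adversarial generalization gap in terms of exact or approximate tubal ranks. Their Theorem 10 concerns the minimum-norm problem associated with adversarial training. If a shallow network of final width $m_J$ fits the data robustly, it bounds an average of the stable ranks of a very deep minimizer by about $c\,m_J$.

These results measure rank in different ways. The stable rank counts singular directions over all frequencies together, whereas the tubal rank counts them at the worst frequency. A total of $c\,m_J$ could mean rank $m_J$ at every frequency, or rank $c\,m_J$ at one. Moreover, the generalization bounds compare ranks at a fixed weight norm, although a rank constraint changes the norm needed to fit the data. We determine how large both effects can be, by answering three questions.

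- *How large can the tubal rank of a deep minimum-norm t-NN be?* Its numerical tubal rank is $O(c)$ in every layer, for every orthogonal transform and regardless of $m_J$ (Sec. 3.1).
- *Is it small when a network of small tubal rank fits the data?* No. Tubal rank one can be feasible while every minimizer has numerical tubal rank $(1/2+o(1))c$ in almost all layers. This can be essentially the full width. Without the adversary, the same data give constant rank (Sec. 3.2).
- *Does a tubal-rank constraint help when the target satisfies it?* Not always. It can raise the robust sample complexity of the minimum-norm rule from $c^{O(1)}$ to $c^{L\pm O(1)}$. This is a statement about the actual robust classification error (Sec. 4).

## 2 Notations and Preliminaries

**Notations.** A t-vector in $\mathbb R^{d\times1\times c}$ is a list of $d$ *features*, each a vector in $\mathbb R^c$. We write $\sigma$ for the entrywise ReLU and $\tau_1(A)\ge\tau_2(A)\ge\cdots$ for the singular values of a matrix, padded with zeros. For a set $K$ of channels, $\mathbf 1_K$ is its indicator and $\operatorname{av}_K$ is the average over $K$. All constants in $O(\cdot)$ are absolute. In particular, the exponent in $c^{O(1)}$ does not depend on the depth.

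### 2.1 The t-Product and the Walsh–Hadamard Transform

Fix an orthogonal matrix $M\in\mathbb R^{c\times c}$. Applying $M$ along the third mode of $W\in\mathbb R^{d'\times d\times c}$ gives *slices* $\hat W(\omega)\in\mathbb R^{d'\times d}$, one for each frequency $\omega$. The t-product is defined by
$$\widehat{W*x}(\omega)=\hat W(\omega)\hat x(\omega).$$
Thus $\|W\|_F$ is also the Frobenius norm of the linear map $x\mapsto W*x$. Let $\|W\|_{\rm sp}$ be the operator norm of this map. The *stable rank*, *tubal rank* and *numerical tubal rank* are
$$r_{\rm stb}(W)=\frac{\|W\|_F^2}{\|W\|_{\rm sp}^2},\qquad r_{\rm t}(W)=\max_\omega\operatorname{rank}\hat W(\omega),\qquad r_{1/2}(W)=\max_\omega\#\{j:\tau_j(\hat W(\omega))>\tfrac12\}.$$
Equivalently, $r_{1/2}(W)$ is the least tubal rank within spectral distance $1/2$ of $W$.

Except in Theorem 1, $M$ is the Walsh–Hadamard transform. Then $c=2^n\ge4$, channels and frequencies are indexed by $G=\mathbb F_2^n$, and
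$$M_{\omega,g}=c^{-1/2}\chi_\omega(g),\qquad \chi_\omega(g)=(-1)^{\omega\cdot g}.$$
Define the shifts $(T_gx)(u)=x(u+g)$. Their joint eigenspaces are the frequencies, so the maps $x\mapsto W*x$ are exactly the linear maps that commute with all shifts. For a subgroup $H\le G$, a t-vector is $H$-invariant if and only if its transform is supported on
$$H^\perp=\{\omega:\omega\cdot h=0\text{ for all }h\in H\}.$$
We write $\tau_j(W;H)$ for the $j$-th largest singular value among all slices $\hat W(\omega)$ with $\omega\in H^\perp$, pooled together.

### 2.2 Minimum-Norm t-NNs

As in [1], a t-NN with weights $\mathbf W=(W^{(1)},\dots,W^{(L)},w)$ and widths $d_1,\dots,d_L$ computes
$$h_0(x)=x,\qquad h_l(x)=\sigma\big(W^{(l)}*h_{l-1}(x)\big),\qquad f(x)=\langle w,h_L(x)\rangle.$$
Its norm product is $\Pi(\mathbf W)=\|w\|_2\prod_l\|W^{(l)}\|_F$.

Unless stated otherwise, the adversary may move $x$ anywhere in the *cube* $\{x':\|x'-x\|_\infty\le1\}$. The *robust margin* $\tilde f(x,y)$ is the minimum of $yf(x')$ over the allowed $x'$. The *robust error* is $\operatorname{err}(\mathbf W)=\mathbb P[\tilde f(x,y)\le0]$.

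For a fixed architecture and a training set $\{(x_i,y_i)\}_{i=1}^N$, we study
$$\min_{\mathbf W}\ \|w\|_2^2+\sum_{l=1}^L\|W^{(l)}\|_F^2\qquad\text{s.t.}\quad\tilde f(x_i,y_i)\ge1\ \text{ for all }i.\tag{P}$$
This is the problem in [1, Lemma 9 and Theorem 10] with the worst-case attack, which is scale invariant. Problem $(\mathrm P_r)$ adds the constraints $r_{\rm t}(W^{(l)})\le r$ for all $l$.

Both feasible sets are closed, so minimizers exist whenever the problems are feasible. Rescaling the layers by positive factors with product one does not change $f$. By the AM–GM inequality, a minimizer of either problem therefore minimizes $\Pi$ over its feasible set, and satisfies
$$\|W^{(1)}\|_F=\dots=\|W^{(L)}\|_F=\|w\|_2=\Pi(\mathbf W)^{1/(L+1)}.\tag{1}$$

## 3 The Tubal Rank of Minimum-Norm t-NNs

### 3.1 An Upper Bound for General Transforms

We begin with a simple sharpening of [1, Theorem 10], which sets the scale for our lower bound.

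**Theorem 1 (Rank bound without the teacher's width).** *Let $M$ be any orthogonal matrix, and let the attack use any norm and radius. Suppose that $\|x_i\|_F\le B_x$, and that a t-NN with $J\ge1$ t-product layers and norm product $\Pi_0$ has robust margin at least $1$ on the training set. Let $L>J$, and let every width be at least $2$ and at least the widths of that network. Then every minimizer of* (P) *satisfies*
$$\Big(\prod_{l=1}^Lr_{\rm stb}(W^{(l)})\Big)^{1/L}\le2c\,(B_x\Pi_0)^{2/L},\qquad \max_l r_{1/2}(W^{(l)})\le8c\,\Pi_0^{2/(L+1)}.$$

The comparison network in the proof has tubal rank at most two in all but $J$ layers. One might therefore expect the factor $c$ in the second bound to be removable. We now show that it is not.

### 3.2 A Matching Lower Bound under Adversarial Training

Both of our examples come from one family of data.

**Definition 1 (Coset data).** A *design of index $m$* consists of a nonempty family $\mathcal H$ of at most $c$ subgroups of $G$, each of index $m$, and a set $\Gamma\subset G\setminus\{0\}$ such that $\Gamma\cap H^\perp$ spans $H^\perp$ for every $H\in\mathcal H$. Its *coset examples* have four features $(s,t,b,z)$ and are given by
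$$x(y,H,a,\zeta)=\big(2y\,\mathbf 1_H,\ \ 40\cdot\mathbf 1_{a+H},\ \ 40\cdot\mathbf 1_G,\ \ 2\zeta\big),\qquad\text{with label }y\in\{\pm1\}.$$
Here $H\in\mathcal H$, $a\in G$, and $\zeta$ is either $0$ or an $H$-invariant vector in $\{\pm1\}^G$.

The single coordinate $s(0)$ has robust margin $1$ on every coset example. At any depth, it is computed by a t-NN of width two and tubal rank one. The first layer outputs $(\sigma(s),\sigma(-s))$, every later slice equals $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and the readout takes the difference at channel $0$.

The next lemma gives a different solution, which stores the signal at frequency zero.

**Lemma 2 (A solution of small norm).** *Let $L\ge3$, $d_1,d_L\ge2c^2$, and $d_l\ge m+2$ for all $l$. There is a t-NN with*
$$\Pi^2\le c^{O(1)}\,(m+|\Gamma|+2)^L$$
*whose output is $\operatorname{av}_Hs$ at every input within $\ell_\infty$-distance $3/2$ of any coset example $x(y,H,a,\zeta)$. In particular, it has robust margin $1$ on all coset examples.*

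Conversely, robustness forces many directions to pass through the frequencies in each $H^\perp$.

**Lemma 3 (Volume inequality).** *Let $H\in\mathcal H$, let $\zeta$ be as in Definition 1, and let $a_1,\dots,a_k$ lie in distinct cosets of $H$. Suppose that for each $j$, a t-NN satisfies $f\ge1$ on the cube around $x(+1,H,a_j,0)$ and $f\le0$ on the cube around $x(-1,H,a_j,T_{a_j}\zeta)$. Then*
$$4|H|\,\|w\|_2^2\prod_{l=1}^L\Big(\prod_{j=1}^k\tau_j(W^{(l)};H)^2\Big)^{1/k}\ge1.$$

Now let $\mathcal H$ consist of all $c-1$ subgroups of order two, so that $m=c/2$. Let $S_c$ be the set of all $c(c-1)$ labeled examples $x(y,H,a,0)$. A singular direction at frequency zero counts in Lemma 3 for every $H$. At any other frequency, it counts for fewer than half of the subgroups. This makes frequency zero the cheapest place to carry the signal.

Call a tensor *concentrated* if all its slices vanish except the one at frequency zero, and that slice has exactly $c/2$ nonzero singular values, all equal to $\sqrt{2/c}$.

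**Theorem 4 (Norm minimization concentrates the rank).** *Let $L\ge3$, $d_1,d_L\ge2c^2$, and $d_l\ge c/2+2$ for all $l$. Let $\Pi_*$ be the norm product of a minimizer of* (P) *on $S_c$. Suppose that $\mathbf W$ is feasible and $\Pi(\mathbf W)\le e^{\kappa L}\Pi_*$, where $\kappa\ge0$. Then there are concentrated tensors $U^{(l)}$ such that*
$$\frac1L\sum_{l=2}^L\left\|\frac{W^{(l)}}{\|W^{(l)}\|_F}-U^{(l)}\right\|_F^2=O\!\left(\kappa+\frac{\log^2c}{c}+\frac{\log c}{L}\right).$$

**Corollary 5.** *In the setting of Theorem 4, let $c\to\infty$ and $L/\log c\to\infty$. For every minimizer of* (P)*, all but $o(L)$ layers satisfy*
$$r_{1/2}(W^{(l)})=\Big(\frac12+o(1)\Big)c,\qquad \min_{r_{\rm t}(V)\le c/4}\|W^{(l)}-V\|_F^2\ge\Big(\frac12-o(1)\Big)\|W^{(l)}\|_F^2.$$
*With attack radius zero, every minimizer on the same data instead has $r_{1/2}(W^{(l)})\le8+o(1)$ in every layer.*

Thus the second bound of Theorem 1 is sharp up to a factor of $16$. If the interior widths are $c/2+2$, the minimizers have essentially full tubal rank.

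The example meets the hypotheses of [1, Theorem 10] with a teacher of width two. Its normalization of the inputs is obtained by scaling the data and the radius together, which only rescales the minimizers. Hence that theorem cannot be strengthened to give approximate tubal rank $o(c)$ in the sense used by [1, Theorem 12]. Even at rank $c/4$, the approximation error is of the same order as the weights.

**Remark (Other attack norms).** Take any attack ball contained in the $\ell_\infty$-ball of radius $1/2$. Replace each example of $S_c$ by finitely many points of its cube, with the same label, whose attack balls cover that cube. Feasibility still implies the hypothesis of Lemma 3, and twice the network of Lemma 2 is feasible. So Theorem 4 holds for every attack norm, with a larger training set.

## 4 Robust Generalization under a Tubal-Rank Constraint

Since norm minimization need not produce low tubal rank, one may impose it. We show that this can be very costly.

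### 4.1 The Norm Needed to Generalize and to Memorize

Throughout this section, let $L\ge6$, $r\ge4$ and $0<\varepsilon<1/2$. Choose a power of two $q\ge rL^2/\varepsilon$, and put
$$m=q^L,\qquad c=m^L.$$
Identify the frequencies, $\mathbb F_2$-linearly, with $(\mathbb F_q^L)^L$. Let $\mathcal H$ consist of the subgroups $H$ for which $H^\perp=\ell_1\times\dots\times\ell_L$, where each $\ell_i$ is a line through the origin of $\mathbb F_q^L$. Let $\Gamma$ be the set of frequencies with exactly one nonzero block. This is a design of index $m$, with
$$\frac cm\le|\mathcal H|=\Big(\frac{q^L-1}{q-1}\Big)^L\le c,\qquad|\Gamma|=L(m-1),\qquad(m+|\Gamma|+2)^L\le(L+1)^Lc\le c^2.\tag{2}$$

**Definition 2 (The distribution $\mathcal D$).** Draw $y\in\{\pm1\}$, $H\in\mathcal H$ and $a\in G$ uniformly and independently. If $y=+1$, set $\zeta=0$. If $y=-1$, draw a uniform $H$-invariant sign vector $\zeta$. Output $x(y,H,a,\zeta)$ with label $y$.

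By Lemma 2 and (2), an unconstrained t-NN has robust margin $1$ on all of $\mathcal D$ with $\Pi^2\le c^{O(1)}$. At low tubal rank, even weak accuracy requires much more.

**Lemma 6 (Generalizing is expensive at low tubal rank).** *Suppose that a t-NN of any widths has tubal ranks at most $r$, has robust margin at least $1$ on every positive example of $\mathcal D$, and has robust error less than $1/2-\varepsilon$. Then $\Pi^2\ge c^{L-3}$.*

**Lemma 7 (Memorizing is cheap at low tubal rank).** *Draw $N\le c^L$ independent examples from $\mathcal D$, and let all widths be at least $2Nc^2$. With probability at least $1-1/(2c)$, some t-NN with tubal ranks at most $4$ and $\Pi^2\le Nc^{O(1)}$ has robust margin at least $1$ on the sample.*

### 4.2 A Sharp Separation in Sample Complexity

**Theorem 8 (A tubal-rank constraint can hurt robust generalization).** *There is an absolute constant $C$ with the following property. Draw $N$ independent examples from $\mathcal D$, and use depth $L$ and widths at least $2Nc^2$. Each statement below holds with probability at least $1-1/c$.*

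1. *Every minimizer of* (P) *has robust error at most $c^C/N$.*
2. *If $c^3\le N\le c^{L-C}$, every minimizer of $(\mathrm P_r)$ has robust error at least $1/2-\varepsilon$.*
3. *Every minimizer of $(\mathrm P_r)$ has robust error at most $c^{L+C}/N$.*

For $c^{C+3}\le N\le c^{L-C}$, the unconstrained network is almost perfectly robust, while the constrained one is essentially no better than a constant classifier. Both have zero robust training error. The constraint causes no approximation error, since tubal rank one suffices for perfect robust classification. Parts 2 and 3 locate the transition at $c^{L\pm O(1)}$.

**Remark.** Theorem 8 is consistent with [1, Theorem 6], whose main term is proportional to
$$B_{\mathbf W}\sqrt{c\textstyle\sum_lr_l(d_{l-1}+d_l)/N},$$
where $B_{\mathbf W}$ bounds the norm product. It shows that the ranks and $B_{\mathbf W}$ cannot be varied independently. At widths $2c^2$, lowering the ranks to $r$ reduces the square root by a factor of $O(c)$ at most. By Lemmas 2 and 6, it multiplies the norm product needed for robust margin $1$ on $\mathcal D$ by at least $c^{L/2-O(1)}$.

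## 5 Related Works

**Low-rank bias of deep networks.** Timor et al. [4] bounded the stable rank of minimum-norm networks by padding a shallow solution with extra layers. Theorem 10 of [1] and our Theorem 1 use their argument. Jacot [5] related the norm per layer to Jacobian and bottleneck ranks, using an encoder, identity layers and a decoder. He also showed that very deep networks can underestimate the rank of a target on a finite sample. In [6], he used Jacobian determinants to show that most layers are close to partial isometries. Wen and Jacot [7] extended this analysis to convolutional networks, with projections onto a few frequencies as middle layers. These works are the closest to ours in technique, and we use each of these ideas.

**Robust generalization and symmetry.** Norm-based upper bounds on robust generalization appear in [1, 8, 9]. We borrow from [9] the idea of covering a function class on a discretization of the attacked inputs. Vardi et al. [10] and Frei et al. [11] showed that the implicit bias of standard training can produce non-robust networks, whereas all our networks are robust on their training sets. The encoder in Lemma 2 is a form of canonicalization [12]. The obstruction that symmetric inputs pose to equivariant maps is well known in that setting [13].

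Our results differ from this literature in three ways.

- The lower bounds in [5–7] start from the Jacobian of a prescribed function. Our data have only binary labels. The high-dimensional Jacobian is forced by the attack and the shifts.
- Theorem 4 identifies the frequency at which a minimizer places its rank. We know of no earlier example in which norm minimization forces large tubal rank although tubal rank one is feasible.
- Theorem 8 compares the actual errors of two learning rules on one distribution. We know of no earlier lower bound on the sample cost of a tubal-rank constraint.

## 6 Concluding Remarks

For deep minimum-norm t-NNs, the worst-case numerical tubal rank is $\Theta(c)$, even on data that are robustly realizable at tubal rank one. Imposing low tubal rank can increase the robust sample complexity from $c^{O(1)}$ to $c^{L\pm O(1)}$.

**Limitations.** Our lower bounds use the symmetry of the Walsh–Hadamard transform, and we make no corresponding claim for the discrete cosine transform. Like [1, Theorem 10], our results concern global minimizers, or near-minimizers in Theorem 4. We do not prove that gradient flow reaches them. Theorem 8 is an asymptotic separation that needs many channels, a large constant depth, and width exceeding the sample size.

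**Discussions.** Wang et al. note in a footnote that average rank or multi-rank could replace tubal rank in their bounds. Our examples show that this choice matters. The network of Lemma 2 has small total rank in its middle layers, and a tubal-rank constraint excludes it because that rank sits at one frequency. A constraint on the total rank of those layers would retain it.

# Appendix

Appendix A proves the two lemmas on coset data. Appendices B and C prove the remaining results of Secs. 3 and 4. Appendix D states the published results we use, (F1)–(F4), and proves two auxiliary lemmas. Networks narrower than the prescribed widths are padded with zeros, which changes neither norms nor ranks.

## A Networks on Coset Data

### A.1 Building t-Product Layers

Let $\mathcal K$ be the set of all cosets of members of $\mathcal H$. A coset determines its subgroup, and all these cosets have the same size. Two distinct cosets share at most half of their points, because a nonempty intersection is a coset of the intersection of their subgroups.

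**Lemma 9 (Addresses).** *There are nonnegative unit vectors $P_K\in\mathbb R^G$, for $K\in\mathcal K$, with transforms supported on $\Gamma\cup\{0\}$, such that*
$$T_gP_K=P_{K+g},\qquad\langle P_K,P_{K'}\rangle\le1-\frac1{8c^2}\quad(K\ne K').$$

*Proof.* For $K=a+H$, let $P_K$ be the normalization of
$$c\,\mathbf 1_G+\sum_{\omega\in\Gamma\cap H^\perp}\chi_\omega(a)\chi_\omega.$$
This vector is independent of the representative $a$. It is positive because $|\Gamma|<c$, and it has the stated support and shift property.

In the basis of characters, its coefficient vector is $(c,\eta_K)$ with $\eta_K\in\{0,\pm1\}^\Gamma$. The support of $\eta_K$ spans $H^\perp$, and its signs then determine $a$ modulo $H$. Thus $\eta_K\ne\eta_{K'}$ when $K\ne K'$. By Lagrange's identity, the angle $\vartheta$ between $P_K$ and $P_{K'}$ satisfies
$$\sin^2\vartheta\ge\frac{c^2\|\eta_K-\eta_{K'}\|_2^2}{(c^2+c)^2}\ge\frac1{4c^2}.$$
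Finally, $1-\cos\vartheta\ge\frac12\sin^2\vartheta$. ∎

For $v\in\mathbb R$ and $p\in\mathbb R^G$, define the linear functional
$$\mu_K(v,p)=v-16c^2\big(v-\langle p,P_K\rangle\big).$$
If $v=\sum_Ku_K$ and $p=\sum_Ku_KP_K$ with all $u_K\ge0$, then Lemma 9 gives
$$\mu_K(v,p)\le u_K-\sum_{K'\ne K}u_{K'},\qquad\text{with equality if }u_{K'}=0\text{ for all }K'\ne K.\tag{3}$$

The following linear operations commute with shifts, so they can be used in t-product layers.

- **Lifting.** Any linear functional $\phi$ defines the feature $g\mapsto\phi(T_gx)$. In particular, the last layer and a readout at channel $0$ can compute any linear combination of terms $\sigma(\phi(\cdot))$.
- **Constant features.** A shift-invariant linear functional can be stored as a constant feature and read back by averaging. We identify such a feature with its value.
- **Coset units.** Suppose that linear functionals $\phi_K$ satisfy $\phi_K(T_gx)=\phi_{K+g}(x)$. The units $u_K=\sigma(\phi_K(x))$ then occupy one feature for each $H\in\mathcal H$, with $u_{g+H}$ in channel $g$. The next layer can form $\sum_Ku_K$ and $\sum_Ku_KP_K$, by writing $\sum_K$ as $\sum_H|H|^{-1}\sum_g$.

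Call a layer or readout *tame* if the dimensions and absolute entries of its matrix are at most $c^{O(1)}$. Its Frobenius norm is then at most $c^{O(1)}$.

### A.2 Proof of Lemma 2

For each $H\in\mathcal H$, fix coset representatives $a_{H,1},\dots,a_{H,m}$. For a coset $K$ of $H$, set
$$\lambda_K=\operatorname{av}_Kt-\tfrac34\operatorname{av}_Gb,\qquad s_{K,0}=0,\qquad s_{K,j}=\operatorname{av}_{K+a_{H,j}}s\quad(1\le j\le m).$$
Consider an input within distance $3/2$ of $x(y,H_0,a,\zeta)$, and put $K_0=a+H_0$. Since distinct cosets share at most half of their points,
$$\lambda_{K_0}\ge10-\tfrac{21}8>7,\qquad\lambda_K\le-10+\tfrac{21}8<-7\quad(K\ne K_0),\qquad|s_{K,j}|\le\tfrac72.$$

**Step 1: Encode.** Layer 1 computes the coset units $u_{K,j}=\sigma(\lambda_K+s_{K,j})$ for $0\le j\le m$. This takes at most $c(m+1)\le2c^2$ features. Only the units with $K=K_0$ are nonzero.

Layer 2 computes $m+1$ constant features and one further feature:
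$$v_j=\sum_Ku_{K,j}=\lambda_{K_0}+s_{K_0,j},\qquad p=\sum_Ku_{K,0}P_K=v_0P_{K_0}.$$
They are nonnegative, so the ReLU leaves them unchanged.

**Step 2: Carry.** Each of the next $L-3$ layers is the orthogonal projection that keeps frequency $0$ of every $v_j$ and the frequencies $\Gamma\cup\{0\}$ of $p$. It preserves these features, and its squared Frobenius norm is $m+|\Gamma|+2$.

**Step 3: Decode.** Write $\mu_{H,j}=\mu_{a_{H,j}+H}(v_0,p)$. Using at most $2c^2$ features, the last layer and the readout compute
$$f=\sum_{H\in\mathcal H}\sum_{j=1}^m\big[\sigma(\mu_{H,j}+v_j-v_0)-\sigma(\mu_{H,j})\big].$$
If $a_{H,j}+H\ne K_0$, then (3) gives $\mu_{H,j}\le-v_0<-7$, and the summand vanishes. For the one remaining pair, $\mu_{H,j}=v_0>7$, and the summand equals
$$v_j-v_0=\operatorname{av}_{K_0+a_{H_0,j}}s=\operatorname{av}_{H_0}s.$$
Layers $1$, $2$, $L$ and the readout are tame, which proves the norm bound. ∎

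### A.3 Proof of Lemma 3

**Step 1: The shifted outputs cover a cube.** For $\theta\in[-1,1]^k$, define
$$X(\theta)=\Big(\sum_{j=1}^k\theta_j\mathbf 1_{a_j+H},\ \ 40\cdot\mathbf 1_H,\ \ 40\cdot\mathbf 1_G,\ \ \zeta\Big),\qquad F_j(\theta)=f\big(T_{a_j}X(\theta)\big).$$
The first feature of $T_{a_j}X(\theta)$ equals $\theta_j$ on $H$ and lies in $[-1,1]$ elsewhere. Its second feature is $40\cdot\mathbf 1_{a_j+H}$. Its fourth feature, $T_{a_j}\zeta$, is within distance $1$ of both $0$ and $2T_{a_j}\zeta$.

Hence $T_{a_j}X(\theta)$ lies in the $j$-th positive cube when $\theta_j=1$, and in the $j$-th negative cube when $\theta_j=-1$. So $F_j\ge1$ on the first face and $F_j\le0$ on the second. Applying (F1) to $F-u$ for each $u\in[0,1]^k$ shows that the image of $F$ contains $[0,1]^k$.

Partition $[-1,1]^k$ into finitely many full-dimensional polytopes, on each of which every preactivation at $X(\theta)$ is affine and does not change sign. The hidden layers commute with shifts, so
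$$F_j(\theta)=\langle T_{a_j}w,\ h_L(X(\theta))\rangle.\tag{4}$$
Thus $F$ is affine on each polytope. Its domain has volume $2^k$ and its image has volume at least $1$. Therefore $|\det DF|\ge2^{-k}$ on some polytope.

**Step 2: The volume passes through $H^\perp$.** On that polytope, let $J_l$ be the Jacobian of $\theta\mapsto h_l(X(\theta))$. Then $J_l=D_lA_lJ_{l-1}$, where $A_l$ is the matrix of $x\mapsto W^{(l)}*x$ and $D_l$ is diagonal with entries in $\{0,1\}$.

Since $X(\theta)$ is $H$-invariant, so are all its hidden representations and all columns of $J_{l-1}$. We may therefore restrict $A_l$ to the frequencies in $H^\perp$. With $\operatorname{vol}(J)=\det(J^\top J)^{1/2}$, (F2) gives
$$\operatorname{vol}(J_l)\le\operatorname{vol}(J_{l-1})\prod_{j=1}^k\tau_j(W^{(l)};H),\qquad\operatorname{vol}(J_0)=|H|^{k/2}.$$
By (4), $DF=AJ_L$ for a matrix $A$ with $k$ rows, each of norm $\|w\|_2$. By AM–GM, the product of its $k$ singular values is at most $\|w\|_2^k$. Hence
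$$2^{-k}\le|H|^{k/2}\,\|w\|_2^k\prod_{l=1}^L\prod_{j=1}^k\tau_j(W^{(l)};H).$$
Raising this to the power $2/k$ completes the proof. ∎

## B The Tubal Rank of Minimum-Norm t-NNs

### B.1 Proof of Theorem 1

Write the given network as $\langle v,h_J(x)\rangle$. Let $Z$ be the one-row tensor with slices $\hat Z(\omega)=\hat v(\omega)^\top$, and put $u=Z*h_J(x)\in\mathbb R^c$. Since $M$ is orthogonal,
$$\|Z\|_F=\|v\|_2,\qquad\langle v,h_J(x)\rangle=\sum_\omega\hat u(\omega)=\langle M^\top\mathbf 1,u\rangle.$$
Keep the first $J$ layers, and let layer $J+1$ compute $(\sigma(u),\sigma(-u))$. Follow it by $L-J-1$ identity layers on two features and the readout $(M^\top\mathbf 1,-M^\top\mathbf 1)$. Each identity layer and the readout has squared norm $2c$. This network computes the same function, so a minimizer satisfies
$$\Pi^2\le2\Pi_0^2(2c)^{L-J}\le\Pi_0^2(2c)^L.$$

Feasibility gives $1\le B_x\|w\|_2\prod_l\|W^{(l)}\|_{\rm sp}$. Hence $\prod_lr_{\rm stb}(W^{(l)})\le B_x^2\Pi^2$, which proves the first claim. The second follows from (1) and $r_{1/2}(W)\le4\|W\|_F^2$. ∎

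### B.2 Proof of Theorem 4

Here $m=c/2$. Let $\Gamma$ be the set of frequencies of Hamming weight one or two. The space $\{0,h\}^\perp$ is spanned by the basis vectors $e_i$ with $h_i=0$ and the sums $e_i+e_j$ with $h_i=h_j=1$. So this is a design with $|\Gamma|=O(\log^2c)$, and Lemma 2 gives
$$\Pi_*^2\le c^{O(1)}\big(m+O(\log^2c)\big)^L.\tag{5}$$

**Step 1: For each subgroup, the layers are nearly partial isometries.** Put
$$V_l=\frac{\sqrt m\,W^{(l)}}{\|W^{(l)}\|_F},\qquad\Delta_{l,H}=-\sum_{j=1}^m\log\tau_j(V_l;H)^2.$$
Apply Lemma 3 with $\zeta=0$, $k=m$ and $|H|=2$. It shows that all these singular values are positive, and that
$$\frac1m\sum_{l=1}^L\Delta_{l,H}\le\log\big(8\,\Pi(\mathbf W)^2m^{-L}\big)\qquad\text{for every }H\in\mathcal H.\tag{6}$$
Take an SVD of each slice of $V_l$. Form $E_{l,H}$ by replacing the $m$ largest singular values in $H^\perp$ by $1$, and all other singular values by $0$. Since $\log\tau\le\tau-1$,
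$$\|V_l-E_{l,H}\|_F^2=2m-2\sum_{j=1}^m\tau_j(V_l;H)\le\Delta_{l,H}.\tag{7}$$
In particular, $\Delta_{l,H}\ge0$.

**Step 2: Average over the subgroups.** Let $\bar\Delta_l$ be the mean of $\Delta_{l,H}$ over $\mathcal H$. Every $\omega\ne0$ lies outside $H^\perp$ for $c/2$ of the $c-1$ subgroups, and $E_{l,H}$ vanishes outside $H^\perp$. Averaging (7) gives
$$\sum_{\omega\ne0}\|\hat V_l(\omega)\|_F^2\le2\bar\Delta_l.$$

Fix $l\ge2$ and choose $H$ with $\Delta_{l,H}\le\bar\Delta_l$. Let $k_l$ be the total rank of $E_{l,H}$ at nonzero frequencies. The triangle inequality on these frequencies gives $\sqrt{k_l}\le(1+\sqrt2)\bar\Delta_l^{1/2}$.

Delete these $k_l$ singular pairs. Add $k_l$ pairs with singular value $1$ to the zero slice, orthogonal to those already there. This is possible because $d_{l-1},d_l\ge m$. The result is $\sqrt m\,U^{(l)}$ for a concentrated tensor $U^{(l)}$, and its distance from $E_{l,H}$ is $\sqrt{2k_l}$. Therefore
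$$\|V_l-\sqrt m\,U^{(l)}\|_F^2\le(3+\sqrt2)^2\bar\Delta_l\le20\bar\Delta_l.$$

**Step 3: Sum over the layers.** By (5) and (6),
$$\frac1{mL}\sum_{l=1}^L\bar\Delta_l\le2\kappa+O\!\left(\frac{\log c}L+\frac{\log^2c}c\right).$$
Together with Step 2, this proves the theorem. ∎

### B.3 Proof of Corollary 5

Equations (6) and (7) give $\Pi_*^2\ge m^L/8$. With (1) and (5), this shows that every layer of a minimizer has $\|W^{(l)}\|_F^2=(1+o(1))m$. By Theorem 4 and Markov's inequality, all but $o(L)$ layers satisfy
$$\|W^{(l)}-\sqrt m\,U^{(l)}\|_F^2=o(c).$$
Apply the second inequality of (F2) to each slice. Only $o(c)$ singular values can differ by $1/2$ or more from their counterparts in $\sqrt m\,U^{(l)}$, which gives the first claim. The same inequality shows that $\sqrt m\,U^{(l)}$ has squared distance at least $m/2$ from every tensor of tubal rank at most $c/4$. The triangle inequality gives the second claim.

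Without an attack, $\frac14\sum_gs(g)=y$ on $S_c$. Compute the two constant features $\sigma(\pm\frac14\sum_gs(g))$, carry them by projections onto frequency zero, and read out the difference of their averages. This gives
$$\Pi^2=\frac{c^2}8\cdot2^{L-1}\cdot\frac2c\le c\,2^L.$$
By (1), every layer of a minimizer has $r_{1/2}(W^{(l)})\le4\|W^{(l)}\|_F^2\le8c^{1/(L+1)}=8+o(1)$. ∎

## C Robust Generalization under a Tubal-Rank Constraint

### C.1 Proof of Lemma 6

**Step 1: Lemma 3 applies to many subgroups.** A random negative example is robustly classified with probability greater than $2\varepsilon$. For $H\in\mathcal H$ and an $H$-invariant sign vector $\zeta$, let $\rho(H,\zeta)$ be the fraction of cosets $a+H$ for which $f<0$ on the cube around $x(-1,H,a,T_a\zeta)$.

Shifts preserve the uniform distribution of $\zeta$, so $\mathbb E\rho>2\varepsilon$ and $\mathbb P[\rho\ge\varepsilon]>\varepsilon$. Hence there is a subfamily $\mathcal H'$ with
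$$|\mathcal H'|\ge\varepsilon|\mathcal H|\ge\varepsilon c/m$$
such that Lemma 3 applies to each $H\in\mathcal H'$ with $k=\lceil\varepsilon m\rceil$.

**Step 2: Few singular directions can be shared.** Call a frequency *generic* if all its $L$ blocks are nonzero. A generic frequency belongs to exactly one $H^\perp$. Each $H^\perp$ contains at most $Lm/q$ other frequencies. In any layer, these carry at most
$$\frac{rLm}q\le\frac{\varepsilon m}L\le\frac kL$$
nonzero singular values. For $H\in\mathcal H'$, the $k$ largest singular values in $H^\perp$ are nonzero by Lemma 3. So at least $k_1=\lceil k(1-1/L)\rceil$ of them come from generic frequencies.

Let $\gamma_l(H)$ be the fraction of $\|W^{(l)}\|_F^2$ carried by the generic frequencies of $H^\perp$. Apply AM–GM to $k_1$ of these singular values, and bound the rest by $\|W^{(l)}\|_F$. This gives
$$\prod_{j=1}^k\frac{\tau_j(W^{(l)};H)^2}{\|W^{(l)}\|_F^2}\le\Big(\frac{\gamma_l(H)}{k_1}\Big)^{k_1}.$$

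**Step 3: Choose a subgroup with little weight.** Since $\sum_H\gamma_l(H)\le1$ for each $l$, some $H\in\mathcal H'$ satisfies
$$\frac1L\sum_l\gamma_l(H)\le\frac m{\varepsilon c}.$$
We have $k_1\ge\varepsilon m/2$, $Lk_1/k\ge L-1$ and $2/\varepsilon^2\le q^2\le c$. Lemma 3 and AM–GM over the layers now yield
$$1\le4c\,\Pi^2\Big(\frac m{\varepsilon ck_1}\Big)^{Lk_1/k}\le4c\,\Pi^2\Big(\frac{q^2}c\Big)^{L-1}.$$
Since $4q^{2L-2}\le c$, we conclude that $\Pi^2\ge c^{L-3}$. ∎

### C.2 Proof of Lemma 7

Write the negative training examples as $x(-1,H_i,a_i,\zeta_i)$.

**Step 1: The sign patterns are distinct.** We claim that, with probability at least $1-1/(2c)$,
$$T_g\zeta_i=\zeta_j\quad\Longleftrightarrow\quad i=j\text{ and }g\in H_i.\tag{8}$$
Condition on the labels and subgroups. For $i\ne j$, the equality has probability at most $2^{-m}$. For $i=j$ and $g\notin H_i$, the shift pairs up the $m$ cosets, so the probability is $2^{-m/2}$. The total failure probability is at most $c^{2L+1}2^{-m/2}$.

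This is at most $1/(2c)$. Indeed, $6\le L\le\log_2m$ and $m>2^{48}$, so
$$1+(2L+2)\log_2c\le3(\log_2m)^3\le m/2.$$
Assume (8) from now on.

Put $e_i=(\mathbf 1_G+\zeta_i)/2\in\{0,1\}^G$, and write $e(A)=\sum_{u\in A}e(u)$ for $A\subset G$. Apply Lemma 10 to the set of all $e_i$ and the larger set of all their shifts. By (8), we obtain coefficients $\alpha_A$, at most $Nc$ of them nonzero, such that
$$\sum_A|\alpha_A|\le\sqrt N,\qquad\sum_A\alpha_A(-1)^{(T_ge_i)(A)}=\mathbf 1_{H_i}(g)\quad\text{for all }i,g.\tag{9}$$

**Step 2: Recover $H_i$ from the pattern.** Let $\beta=\operatorname{av}_Gb/41$. On every training cube, $1/2\le\beta\le1$. Layer 1 computes the four features
$$\sigma(s),\qquad\sigma(z),\qquad\sigma(z-\beta),\qquad\beta.$$
On the cube of the $i$-th negative example, $z\ge1$ where $\zeta_i=1$ and $z\le-1$ elsewhere. So $e:=\sigma(z)-\sigma(z-\beta)$ equals $\beta e_i$ on that cube.

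Define
$$\pi(x,\beta)=\sigma(\beta)-2\sigma(x)+4\sum_{k=1}^{c-1}(-1)^{k+1}\sigma(x-k\beta).$$
Its slopes in $x$ alternate between $-2$ and $2$, so $\pi(j\beta,\beta)=(-1)^j\beta$ for integers $0\le j\le c$. Layers 2 and 3 carry $\sigma(s)$ and $\beta$, and compute the feature
$$\nu(g)=\sigma\Big(\beta-\sum_A\alpha_A\,\pi\big((T_ge)(A),\beta\big)\Big).$$
We always have $\nu\ge0$. By (9), $\nu=\beta\,\mathbf 1_{G\setminus H_i}$ on the $i$-th negative cube.

In detail, layer 2 has one lifted feature for each of the $c+1$ ReLU terms of $\pi$ and each $A$ with $\alpha_A\ne0$. We scale this feature by $|\alpha_A|^{1/2}$, so that layer 3 reads it with a coefficient of magnitude at most $4|\alpha_A|^{1/2}$. The width is at most $Nc(c+1)+2\le2Nc^2$. Each of the two layers has squared norm at most
$$\Big(1+\sum_A|\alpha_A|\Big)c^{O(1)}\le\sqrt N\,c^{O(1)}.$$

**Step 3: Send the address of $H_i$.** Layer 4 carries $\beta$ and computes the coset units
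$$u_K=\sigma\Big(\beta-\sum_{g\in K}\big(\nu(g)+\sigma(s(g))\big)\Big).$$

- On the $i$-th negative cube, both $\nu$ and $\sigma(s)$ vanish on $H_i$, so $u_{H_i}=\beta$. Every other coset contains a point outside $H_i$, so its unit is zero.
- On a positive cube, $s(0)\ge1\ge\beta$. Every subgroup contains $0$, so $u_H=0$ for all $H\in\mathcal H$.

Layer 5 outputs $v=\sum_Ku_K$, $p=\sum_Ku_KP_K$ and $\beta$. The next $L-6$ layers carry these three nonnegative features by frequency projections of squared norm $|\Gamma|+3$, as in Appendix A.2. The last layer and the readout compute
$$f=2\beta-4\sum_{H\in\mathcal H}\sigma\big(\mu_H(v,p)\big).$$
By (3), $f=2\beta\ge1$ on every positive cube, and $f=-2\beta\le-1$ on every negative training cube.

**Step 4: Ranks and norms.** Before zero padding, every layer has at most four input features or at most four output features. Its tubal rank is therefore at most $4$. Layers $1,4,5,L$ and the readout are tame. By (2),
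$$\Pi^2\le Nc^{O(1)}(|\Gamma|+3)^{L-6}\le Nc^{O(1)}.\qquad∎$$

### C.3 Proof of Theorem 8

**Part 1.** The network of Lemma 2 is feasible for every sample. By (2), every minimizer of (P) has $\Pi^2\le c^{O(1)}$. The claim follows from Lemma 11 and $L\le c$.

**Part 2.** There are at most $c^2$ distinct positive examples, and each has probability at least $1/(2c^2)$. For $N\ge c^3$, all of them occur in the sample, except with probability at most $c^2e^{-c/2}\le1/(2c)$.

Suppose that this event and the event of Lemma 7 both hold. Every minimizer of $(\mathrm P_r)$ then has robust margin at least $1$ on all positive examples. It also satisfies
$$\Pi^2\le Nc^{O(1)}<c^{L-3},$$
provided that $N\le c^{L-C}$ and $C$ is large enough. By Lemma 6, its robust error is at least $1/2-\varepsilon$.

**Part 3.** Compute $(\sigma(s),\sigma(-s))$, carry it by identity layers, and read out $s(0)$. This network is feasible for every sample and has tubal ranks at most $2$. It satisfies $\Pi^2=2(2c)^L\le c^{L+1}$. Apply Lemma 11 with $B^2=c^{L+1}$. ∎

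## D Auxiliary Results

We use the following published results.

**(F1) Poincaré–Miranda theorem [14].** Let $F:[-1,1]^k\to\mathbb R^k$ be continuous. If, for every $j$, $F_j\le0$ on the face $\theta_j=-1$ and $F_j\ge0$ on the face $\theta_j=1$, then $F$ has a zero.

**(F2) Singular value inequalities [15, Chapter 3].** If $J$ has $k$ columns, then
$$\operatorname{vol}(AJ)\le\tau_1(A)\cdots\tau_k(A)\operatorname{vol}(J).$$
For matrices of equal size, $\sum_j(\tau_j(A)-\tau_j(A'))^2\le\|A-A'\|_F^2$.

**(F3) Rademacher bound [16, Theorem 1].** Consider real-valued, bias-free ReLU networks with $L+1$ weight matrices, whose Frobenius norms have prescribed bounds with product $B$. On any $k$ inputs of norm at most $B_x$, their empirical Rademacher complexity is at most
$$BB_x\big(\sqrt{2(L+1)\log2}+1\big)/\sqrt k.$$

**(F4) Covering bound [17, Theorem 12.8].** Suppose that a class of functions on a finite set $Z$ takes values in an interval of length $R\ge\gamma$, and has fat-shattering dimension at most $D$ at scale $\gamma/4$. Then it has a $\gamma$-cover in the supremum norm whose cardinality has logarithm $O\big((1+D)\log^2(2|Z|R/\gamma)\big)$.

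The last two lemmas follow from standard arguments, which we include for completeness.

**Lemma 10 (Interpolation by parities).** *Let $\mathcal A\subset\mathcal A'\subset\{0,1\}^G$. There are coefficients $\alpha_A$ for $A\subset G$, at most $|\mathcal A'|$ of them nonzero, such that*
$$\sum_A|\alpha_A|\le\sqrt{|\mathcal A|},\qquad\sum_A\alpha_A(-1)^{e(A)}=\mathbf 1_{\mathcal A}(e)\quad\text{for all }e\in\mathcal A'.$$

*Proof.* By Parseval's identity, the $2^c$ Fourier coefficients of $\mathbf 1_{\mathcal A}$ on $\{0,1\}^G$ have squared sum $|\mathcal A|2^{-c}$. By Cauchy–Schwarz, their absolute sum is at most $\sqrt{|\mathcal A|}$. They solve the required $|\mathcal A'|$ linear equations. A basic optimal solution of the linear program that minimizes the $\ell_1$-norm under these equations has at most $|\mathcal A'|$ nonzero entries. ∎

**Lemma 11 (A robust margin bound for arbitrary widths).** *Fix $B\ge1$, and draw $N$ independent examples from $\mathcal D$. With probability at least $1-1/c$, every t-NN of the given architecture with $\Pi\le B$ and robust margin at least $1$ on the sample has*
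$$\operatorname{err}=O\!\left(\frac{Lc^3B^2\log^2(cB)}N\right).$$

*Proof.* Let $\mathcal F$ be the class of functions computed with $\Pi\le B$. All attacked inputs lie in the box $Q=[-41,41]^{4c}$, whose points have norm at most $82\sqrt c$. Every $f\in\mathcal F$ is $B$-Lipschitz and satisfies $|f|\le82B\sqrt c$ on $Q$.

After rescaling the layers, (F3) applies to $\mathcal F$. On a set shattered at scale $\gamma$, the empirical Rademacher complexity is at least $\gamma$. So the fat-shattering dimension of $\mathcal F$ on $Q$ at scale $1/32$ is $O(LcB^2)$.

Choose a Euclidean $1/(16B)$-net $Z$ of $Q$ with $\log|Z|=O(c\log(cB))$. Apply (F4) on $Z$ with $\gamma=1/8$, and pick a member of $\mathcal F$ from each nonempty covering ball. This gives a set $\mathcal N\subset\mathcal F$, independent of the sample, with
$$\log|\mathcal N|=O\big(Lc^3B^2\log^2(cB)\big).$$
Every $f\in\mathcal F$ is within $1/4$ of some $f'\in\mathcal N$ on $Z$, and hence within $3/8$ of it on $Q$. Their robust margins also differ by at most $3/8$.

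If $\tilde f\ge1$ on the sample, then $\tilde f'>1/2$ on the sample, and $\{\tilde f\le0\}\subset\{\tilde f'\le1/2\}$. A fixed event of probability greater than $\eta$ misses the sample with probability at most $e^{-\eta N}$. A union bound over the events $\{\tilde f'\le1/2\}$ for $f'\in\mathcal N$, with $\eta=(\log|\mathcal N|+\log c)/N$, completes the proof. ∎
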